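\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\e}{\varepsilon}
\newcommand{\be}{\bm{\varepsilon}}
\newcommand{\one}{\bm{1}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\hb}{\hat b_J}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp Gaussian and bootstrap approximations\\ for functional principal component regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

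\begin{abstract}
\noindent
Yeon (2026) showed that the functional principal component regression estimator, after an operator scaling, admits Gaussian and bootstrap approximations in Wasserstein distance. With $J$ components and $n$ observations, that Gaussian approximation has rate $J/\sqrt n$ and requires $J=o(n^{1/6})$ together with eigengap conditions. We determine the optimal rates. Under weaker assumptions, which allow every $J=o(n)$ for the usual eigenvalue decays, the rate is $\sqrt{J/n}$. Up to the same order, the bootstrap error is an explicit function of the truncation bias. Neither this rate nor this range can be improved in general. For Gaussian regressors with any covariance operator, and possibly discrete errors with more than six moments, we prove the faster rate $J/n$, which is exact for skewed errors. Consequently, bootstrap inference is valid uniformly over convex sets for $J=o(n^{1/2})$, and for $J=o(n^{2/3})$ when the regressors are Gaussian.
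\end{abstract}

\section{Introduction}

\subsection{Background}

In scalar-on-function regression (SoFR), a real response depends linearly on a random element $X$ of a Hilbert space through an unknown slope $\beta$. Functional principal component regression (FPCR) estimates $\beta$ by least squares on the first $J$ empirical principal component scores. The convergence rates of the resulting estimator $\hat\beta_J$ are well understood (Cai and Hall, 2006; Hall and Horowitz, 2007). Its distribution is harder to describe, since no scalar normalization gives $\hat\beta_J-\beta$ a nondegenerate limit (Cardot et al., 2007).

Yeon (2026) avoided this obstruction by studying $T_J=\sqrt{n/J}\,\hG_J^{1/2}(\hat\beta_J-\beta)$, where $\hG_J^{1/2}$ is the truncated square root of the sample covariance operator. The main theorem of that paper assumes four conditions, (C1)--(C4). They concern the moments of the scores, the convexity and decay of the eigenvalues $\gamma_j$, and the eigengaps, and they include $J^2\log J=o(\sqrt n)$. In the notation of Section~\ref{sec:main}, the theorem states that
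\begin{align}
\W^X(T_J,\sigma J^{-1/2}G_J)&=O_\pr(J/\sqrt n),\label{eq:Ya}\\
\W^X(T_J,T_J^*)&=O_\pr(n^{-1/2}+J/n+b_J),\qquad b_J=\sum_{j>J}\gamma_j\langle\beta,\phi_j\rangle^2.\label{eq:Yb}
\end{align}
Here $G_J$ is Gaussian and $T_J^*$ is the residual bootstrap statistic. The first bound also requires fourth moments of the errors and $J=o(n^{1/w})$ for some $w>6$.

\subsection{Challenges}

Given the regressors, $T_J$ is a sum of independent vectors. Following work of Zhai (2018) and Bonis (2020), Fang et al.\ (2026) proved the optimal fourth-moment Wasserstein bound for such sums, and Zhilova (2026) proved its counterpart for convex sets. In our problem, both bounds depend on the sum of the squared leverages of the \emph{empirical} scores. This sum must be controlled at truncation levels far beyond the reach of eigenfunction expansions. Moreover, it is always at least $J^2/n$, so the Wasserstein bound can never give a rate faster than $\sqrt{J/n}$.

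The bootstrap raises a different difficulty. The classical coupling (Freedman, 1981; Bickel and Freedman, 1983) bounds its error by the distance between the error law and the empirical law of the residuals. For two-point errors, even the empirical law of the true errors is at a distance of order $n^{-1/4}$. The proof of \eqref{eq:Yb} uses this coupling, and it ends with the stated bound for the \emph{squared} distance. We show below that \eqref{eq:Yb}, as printed, can fail under (C1)--(C4).

\subsection{Contributions}

The table summarizes our rates. The quantity $\hb$ is the sample version of $b_J$.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Gaussian & Bootstrap\\
\midrule
Yeon (2026), as derived there & $J/\sqrt n$ & $(n^{-1/2}+J/n+b_J)^{1/2}$\\
General regressors, $J=o(n)$ & $\sqrt{J/n}$ & $\sqrt{J/n}+\hb$\\
Gaussian regressors, all $J<n$ & $J/n$ & $n^{-1/2}+J/n+\hb$\\
\bottomrule
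\end{tabular}
\end{center}

The second row combines the inequality of Fang et al.\ (2026) with a bound on empirical leverages that needs no eigengap. One fixed regressor distribution attains the rate $\sqrt{J/n}$ for both approximations. We also give necessary and sufficient conditions for consistency under second moments alone.

The third row rests on a new limit theorem. A uniformly random $d$-dimensional projection of $n$ independent and identically distributed (iid) variables is, in mean square, within Wasserstein distance $Cd^{3/2}/n$ of the normal law. No density is required, which is essential for the bootstrap. The closest precedent is the rate $1/n$ of Klartag and Sodin (2012), for $d=1$ and the Kolmogorov distance; see Hu (2026) for one-dimensional marginals of log-concave laws. The bounds of Meckes (2012) and Reeves (2017) allow dependent coordinates, but reach only dimensions of order $\log n/\log\log n$. Like Reeves, we smooth the projection, compute a second moment with two independent copies, and apply Talagrand's inequality. The sharp order comes from an exact formula for this second moment in terms of a random $2\times2$ matrix. A further argument removes the dependence between the residual distribution and the design.

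\subsection{Organization of the paper}

Section~\ref{sec:main} states the approximation results, Section~\ref{sec:app} applies them to tests and confidence regions, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Main results}\label{sec:main}

\subsection{SoFR models}

Let $\HH$ be an infinite-dimensional separable Hilbert space. We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
\[
Y=\alpha+\langle\beta,X\rangle+\e,\qquad \E[\e|X]=0,\qquad \E[\e^2|X]=\sigma^2\in(0,\infty),
\]
where $\beta\in\HH$ and $\E\|X\|^2<\infty$. The covariance operator $\Gamma$ of $X$ is assumed injective. Its eigenpairs are $(\gamma_j,\phi_j)$, with $\gamma_1\ge\gamma_2\ge\cdots>0$; ties are allowed.

\subsection{FPCR estimator and residual bootstrap}

Let $(\hat\gamma_j,\hat\phi_j)$ be the eigenpairs of $\hG=n^{-1}\sum_i(X_i-\bar X)^{\otimes2}$, chosen as functions of $\hG$. The truncation level $J=J_n\in\{1,\dots,n-1\}$ is deterministic. Put $\hG_J^a=\sum_{j\le J}\hat\gamma_j^a\hat\phi_j^{\otimes2}$ and $\hP_J=\hG_J^0$, and define $\Gamma_J^a$ and $\Pi_J$ likewise. On the event $\{\hat\gamma_J>0\}$, the estimator and the residuals are
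\[
\hat\beta_J=\hG_J^{-1}\,\frac1n\sum_{i=1}^n(Y_i-\bar Y)(X_i-\bar X),\qquad
\hat\e_i=Y_i-\bar Y-\langle\hat\beta_J,X_i-\bar X\rangle .
\]
Draw $\e_1^*,\dots,\e_n^*$ independently from the empirical law $\widehat Q$ of the residuals. Let $\hat\beta_J^*$ be the estimator computed from the responses $Y_i^*=\bar Y+\langle\hat\beta_J,X_i-\bar X\rangle+\e_i^*$. We compare
\[
T_J=\sqrt{n/J}\,\hG_J^{1/2}(\hat\beta_J-\beta),\qquad T_J^*=\sqrt{n/J}\,\hG_J^{1/2}(\hat\beta_J^*-\hat\beta_J),
\]
and $\sigma J^{-1/2}G_J$, where $G_J$ is centered Gaussian with covariance $\hP_J$. The leverages and the empirical truncation bias are
\[
h_i=n^{-1}\|\hG_J^{-1/2}(X_i-\bar X)\|^2,\qquad \hb=\sum_{j>J}\hat\gamma_j\langle\beta,\hat\phi_j\rangle^2 .
\]
We write $\Lambda_J=J^{-1}\sum_ih_i^2$. Since $\sum_ih_i=J$, we always have $\Lambda_J\ge J/n$.

\subsection{Gaussian and bootstrap approximation results}

The Wasserstein distance $\W(S,S')$ is the infimum of $(\E\|S-S'\|^2)^{1/2}$ over all couplings. We write $\W^X$ when the laws are conditional on the regressors. For a bootstrap quantity, the law is always conditional on the whole sample. Our conditions are as follows, with $K<\infty$ a constant.
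\begin{itemize}
\item[(C1)] $\E\langle X-\E X,\phi_j\rangle^4\le K\gamma_j^2$ for all $j$.
\item[(E)] $\E[\e^4|X]\le K$ almost surely.
\item[(S)] Either $\sum_{j>J}\gamma_j=O(J\gamma_J)$, or $\sqrt n(\gamma_J-\gamma_{J+1})\to\infty$.
\end{itemize}
The first alternative in (S) holds for every sequence $J$ if $\gamma_j\asymp j^{-a}$ with $a>1$, or if $\gamma_j\asymp\exp(-cj^a)$ with $a,c>0$. Condition (C1) is the same as in Yeon (2026). Condition (C4) there requires $n^{-1}\sum_{j\le J}\delta_j^{-2}\to0$ for the eigengaps $\delta_j$, which implies the second alternative in (S). Hence the next theorem covers every case covered by \eqref{eq:Ya}.

\begin{thm}\label{thm:main}
Suppose that (C1), (E) and (S) hold and that $J=o(n)$. Then $\pr(\hat\gamma_J>0)\to1$, and the following hold.
\begin{itemize}
\item[(a)] (Gaussian approximation) $\W^X(T_J,\sigma J^{-1/2}G_J)=O_\pr(\sqrt{J/n})$.
\item[(b)] (Bootstrap approximation) $\W^X(T_J,T_J^*)=(\sigma^2+\hb)^{1/2}-\sigma+O_\pr(\sqrt{J/n})$.
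\end{itemize}
\end{thm}

Part (b) is two-sided, so it identifies the effect of the bias. Lemma~\ref{lem:bias} bounds $\hb$ by population quantities and shows that $\hb=O_\pr(1/J)$. In particular, once $J\ge n^{1/3}$, the bootstrap rate is $\sqrt{J/n}$ for every $\beta\in\HH$. This rate is optimal.

\begin{thm}\label{thm:lower}
There is a fixed distribution of $X$, satisfying (C1) with $\gamma_j=e^{-j}$, for which the following hold. Let $\beta=0$, let $\e$ be independent of $X$, and let $J\to\infty$ with $J=o(n)$.
\begin{itemize}
\item[(a)] Suppose that $\e$ is uniform on $\{-1,1\}$, or that $\E\e^4<\infty$ and $\E\e^3\ne0$. Then, for some $c>0$,
$\pr\{\W^X(T_J,\sigma J^{-1/2}G_J)\ge c\sqrt{J/n}\}\to1$.
\item[(b)] Suppose that $\e$ is uniform on $\{-1,1\}$. Then, for some $c>0$,
$\pr\{\W^X(T_J,T_J^*)\ge c\sqrt{J/n}\}\to1$.
\end{itemize}
\end{thm}

With $J=\lfloor(\log n)/3\rfloor$, this example satisfies all of (C1)--(C4). Its bootstrap error has order $\sqrt{(\log n)/n}$, whereas \eqref{eq:Yb} would give $n^{-1/2}$. A rate of the form \eqref{eq:Yb} does hold for Gaussian regressors, with no condition on the eigenvalues or on $J$.

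\begin{thm}\label{thm:gauss}
Suppose that $X$ is Gaussian, that $\e$ is independent of $X$, and that $\E|\e|^q<\infty$ for some $q>6$.
\begin{itemize}
\item[(a)] (Gaussian approximation) For all $n\ge3$ and $1\le J\le n-1$,
\[
\E\big[\W^X(T_J,\sigma J^{-1/2}G_J)^2\big]\le C(J/n)^2 .
\]
If $\E\e^3\ne0$, the left side is also at least $c(J/n)^2$. The constants $c,C>0$ depend only on the law of $\e$.
\item[(b)] (Bootstrap approximation) $\W^X(T_J,T_J^*)=O_\pr(n^{-1/2}+J/n+\hb)$.
\end{itemize}
\end{thm}

For skewed errors, the mean squared distance between $\sqrt J\,T_J$ and $\sigma G_J$ therefore vanishes if and only if $J=o(n^{2/3})$. Our last approximation result uses none of (C1), (E) and (S).

\begin{thm}\label{thm:iff}
Suppose that $\e$ is independent of $X$ and that $\pr(\hat\gamma_J>0)\to1$.
\begin{itemize}
\item[(a)] If $\e$ is not normal, then $\W^X(T_J,\sigma J^{-1/2}G_J)=o_\pr(1)$ if and only if $\Lambda_J=o_\pr(1)$. In particular, $J=o(n)$ is necessary.
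\item[(b)] If $J\to\infty$, then $\W^X(T_J,T_J^*)=o_\pr(1)$ if and only if $J=o(n)$.
\end{itemize}
\end{thm}

Part (a) is an analogue, for the whole estimator, of Huber's (1973) criterion $\max_ih_i\to0$ for the normality of all contrasts. The sufficiency in part (b) follows the argument of Bickel and Freedman (1983). The variance shrinkage behind its necessity is also discussed by El Karoui and Purdom (2018).

\section{Statistical applications}\label{sec:app}

Tests and confidence regions require approximations of probabilities. Let $\K(S,S')$ be the supremum of $|\pr(S\in A)-\pr(S'\in A)|$ over convex Borel sets $A$, and define $\K^X$ in the same way as $\W^X$.

\begin{thm}\label{thm:convex}
Suppose that $J\to\infty$ or $\beta=0$. Then
\[
\K^X(T_J,\sigma J^{-1/2}G_J)+\K^X(T_J,T_J^*)=o_\pr(1)
\]
in each of the following cases:
\begin{itemize}
\item[(i)] the assumptions of Theorem~\ref{thm:main} hold and $J=o(n^{1/2})$;
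\item[(ii)] the assumptions of Theorem~\ref{thm:gauss} hold and $J=o(n^{2/3})$.
\end{itemize}
\end{thm}

Let $N$ be any norm on the range of $\hP_J$, possibly depending on the regressors, and let $q^*$ be the bootstrap quantile of $N(T_J^*)$ at level $p\in(0,1)$. The balls of $N$ are convex and $N(G_J)$ has a continuous law. The theorem therefore shows that
\[
\big\{b\in\HH: N\big(\sqrt{n/J}\,\hG_J^{1/2}(\hat\beta_J-b)\big)\le q^*\big\}
\]
covers $\beta$ with probability tending to $p$. This extends the validity of the $L^2$ and supremum tests of $\beta=0$ in Yeon (2026, Theorem 3.1), which requires $J=o(n^{1/6})$. Case (ii) also passes the threshold $n^{1/2}$, which is sharp for general sums of independent vectors (Zhilova, 2026). For the quadratic statistic alone, the theory of $F$ tests allows larger dimensions (Mammen, 1993); the theorem treats all norms at once.

\section{Conclusion}\label{sec:conc}

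The accuracy of the operator-scaled approximations is governed by the empirical scores and does not depend on estimating individual eigenfunctions well. The worst-case Gaussian rate is $\sqrt{J/n}$, and it improves to $J/n$ for Gaussian regressors. We have not determined which other regressors allow the faster rate, since our proof uses rotational invariance. We also leave open whether exactly six error moments suffice, and whether the bootstrap is valid over convex sets beyond $J=o(n^{2/3})$.

\appendix

\section{Preliminaries}

We may assume that $\E X=0$. The letters $c,C$ denote positive constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms of an operator. The vector $Z_d$ is standard normal in $\R^d$, and $\iota^2=-1$. When $\e$ is independent of $X$, its law is denoted by $Q$.

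Define $\XX:\HH\to\R^n$ by $(\XX x)_i=n^{-1/2}\langle X_i-\bar X,x\rangle$, so that $\hG=\XX^*\XX$. The $n\times J$ matrix $U$ with columns $\hat\gamma_j^{-1/2}\XX\hat\phi_j$ satisfies $U^\top U=I$ and $U^\top\one=0$. Denote its rows by $u_i^\top$, and put
\[
H=UU^\top=\XX\hG_J^{-1}\XX^*,\qquad P=I-n^{-1}\one\one^\top .
\]
Then $H_{ik}=u_i^\top u_k$ and $H_{ii}=\sum_kH_{ik}^2=h_i\le1$.

Let $\be=(\e_1,\dots,\e_n)^\top$. We have $\hat\beta_J=\hP_J\beta+n^{-1/2}\hG_J^{-1}\XX^*\be$. As observed by Yeon (2026), the scaling removes the bias, and so
\[
T_J=J^{-1/2}\sum_{j\le J}(U^\top\be)_j\hat\phi_j,\qquad T_J^*=J^{-1/2}\sum_{j\le J}(U^\top\be^*)_j\hat\phi_j .
\]
Up to the factor $J^{-1/2}$ and an isometry, we are thus comparing $U^\top\be$, $U^\top\be^*$ and $\sigma Z_J$. Equivalently, we compare $H\be$, $H\be^*$ and $\sigma HZ_n$. Distances between such vectors are computed with $U$ held fixed.

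If $\eta,\eta'\in\R^n$ have iid coordinates with centered laws $Q_1,Q_2$, then coupling the coordinates optimally and independently gives
\begin{equation}\label{eq:couple}
\W(U^\top\eta,U^\top\eta')\le\sqrt J\,\W(Q_1,Q_2).
\end{equation}
The residual vector is
\begin{equation}\label{eq:res}
\hat\be=(P-H)\be+r,\qquad r=\sqrt n\,\XX(I-\hP_J)\beta,
\end{equation}
where $(P-H)r=r$ and $|r|^2=n\hb$. Hence the variance $\hat\sigma^2$ of $\widehat Q$ satisfies
\begin{equation}\label{eq:var}
n\hat\sigma^2=|P\be|^2-|H\be|^2+2r^\top\be+n\hb .
\end{equation}
With $\E^X$ denoting expectation given the regressors, $\E^X|H\be|^2=\sigma^2J$ and $\E^X(r^\top\be)^2=\sigma^2n\hb$. The conditional second moments of $\|T_J\|$ and $\|T_J^*\|$ are $\sigma^2$ and $\hat\sigma^2$, so
\begin{equation}\label{eq:sd}
|\hat\sigma-\sigma|\le\W^X(T_J,T_J^*)\le\hat\sigma+\sigma .
\end{equation}

\begin{lem}\label{lem:bias}
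We have $\hb=O_\pr(1/J)$. Under (C1), we also have
\[
\hb\le\sum_{j:\,\gamma_j<2\gamma_{J+1}}\gamma_j\langle\beta,\phi_j\rangle^2+O_\pr(n^{-1/2}).
\]
\end{lem}

\begin{proof}
The first claim follows from $\hb\le\hat\gamma_{J+1}\|\beta\|^2\le\|\beta\|^2\tr(\hG)/J$. For the second, put $\Delta=\|\hG-\Gamma\|_\HS$, which is $O_\pr(n^{-1/2})$ by Lemma~\ref{lem:mom}. Let $\varphi(x)=\min\{x,(2\gamma_{J+1}-x)_+\}$. Weyl's inequality gives $\hat\gamma_j\le\varphi(\hat\gamma_j)+2\Delta$ for $j>J$. As $\varphi$ is $1$-Lipschitz, $\|\varphi(\hG)-\varphi(\Gamma)\|_\HS\le\Delta$. Thus $\hb\le\langle\varphi(\Gamma)\beta,\beta\rangle+3\Delta\|\beta\|^2$, which gives the claim.
\end{proof}

\section{Proof of the theorems}

The proofs use Propositions~\ref{prop:lev} and~\ref{prop:haar}, which are proved in the two subsequent sections, and the known inequalities stated in Appendix~\ref{app:anc}.

\subsection{Proof of Theorem~\ref{thm:main}}

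Proposition~\ref{prop:lev} gives $\pr(\hat\gamma_J>0)\to1$ and $\Lambda_J=O_\pr(J/n)$. Put $\hat m_4=n^{-1}\sum_i\hat\e_i^4$. Applying Lemma~\ref{lem:clt} conditionally yields
\begin{equation}\label{eq:two}
\W^X(T_J,\sigma J^{-1/2}G_J)^2\le\frac{CK\Lambda_J}{\sigma^2},\qquad
\W^X(T_J^*,\hat\sigma J^{-1/2}G_J)^2\le\frac{C\hat m_4\Lambda_J}{\hat\sigma^2}.
\end{equation}
The first inequality proves (a).

The rows of $P-H$ have norm at most one, so $\E^X\{(P-H)\be\}_i^4\le K+3\sigma^4$. Also $|r_i|\le\|\beta\|\,\|X_i-\bar X\|$. Therefore $\hat m_4=O_\pr(1)$. By \eqref{eq:var} and (E),
\begin{equation}\label{eq:sigma}
\hat\sigma^2=\sigma^2+\hb+O_\pr(n^{-1/2}+J/n).
\end{equation}
Thus both distances in \eqref{eq:two} are $O_\pr(\sqrt{J/n})$. The two Gaussian laws there are at distance exactly $|\hat\sigma-\sigma|$. The triangle inequality gives $\W^X(T_J,T_J^*)=|\hat\sigma-\sigma|+O_\pr(\sqrt{J/n})$, and (b) follows from \eqref{eq:sigma}. \qed

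\subsection{Proof of Theorem~\ref{thm:lower}}

Let $w_0=1,w_1,w_2,\dots$ be the Walsh--Paley functions on $[0,1)$. They take the values $\pm1$, and the first $2^k$ of them form an orthonormal basis of the step functions on dyadic intervals of length $2^{-k}$. With $V$ uniform on $[0,1)$ and $(\phi_j)$ an orthonormal basis of $\HH$, set
\[
X=\sum_{j\ge1}e^{-j/2}w_j(V)\phi_j .
\]
Conditions (C1) and (S) hold. We show that the range of $H$ nearly contains many integer vectors. This allows a lattice argument of the kind used by Zhai (2018).

\emph{Step 1: integer vectors.} Let $m$ be a power of two with $J/32<m\le J/16$, and split $[0,1)$ into $m$ equal intervals. Let $\psi_l$ equal $3$ on the first quarter of the $l$th interval, $-1$ on the rest of that interval, and $0$ elsewhere. The integrals of $\psi_l$, $\psi_l^2$ and $\psi_l^3$ are $0$, $3/m$ and $6/m$. The vectors $a_l=(\psi_l(V_i))_{i\le n}$ have integer entries and disjoint supports. We claim that
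\begin{equation}\label{eq:near}
\sum_{l\le m}|(I-H)a_l|^2=O_\pr(1).
\end{equation}

First, $\sum_l\E|(I-P)a_l|^2=3$. Next, the $\psi_l$ are orthogonal elements of the span of $w_1,\dots,w_{4m-1}$. With $\bm w_j=(w_j(V_i))_{i\le n}$, Bessel's inequality gives
\[
\sum_l|(P-H)a_l|^2\le\frac3m\sum_{1\le j<4m}|(P-H)\bm w_j|^2 .
\]
The min--max principle gives $\hat\gamma_{J+1}\le\sum_{j>J}\langle\hG\phi_j,\phi_j\rangle\le e^{-J}$, which is at most $\gamma_j/2$ for $j<4m$. For these $j$, the identity $(\gamma_j-\hG)(I-\hP_J)\phi_j=(I-\hP_J)(\Gamma-\hG)\phi_j$ shows that $\|(I-\hP_J)\phi_j\|\le2\|\hG-\Gamma\|/\gamma_j$. Hence
\[
|(P-H)\bm w_j|^2=\frac n{\gamma_j}|\XX(I-\hP_J)\phi_j|^2\le4n\|\hG-\Gamma\|^2e^{3j-J}.
\]
Since $4m\le J/4$ and $n\|\hG-\Gamma\|^2=O_\pr(1)$, summation proves \eqref{eq:near}.

\emph{Step 2: reduction to one dimension.} Call $l$ good if $2n/m\le|a_l|^2\le4n/m$ and $\sum_ia_{li}^3\ge n/m$. By Chebyshev's inequality, each $l$ fails to be good with probability $O(m/n)$. So at least $m/2$ indices are good with probability tending to one.

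Let $\eta$ be $\sigma Z_n$ in part (a) and $\be^*$ in part (b). Its coordinates are independent and centered, with variance at most $\sigma^2$; in part (b) this holds because $|\hat\be|\le|\be|=\sqrt n$. Thus
\[
\W(a_l^\top\be,a_l^\top\eta)\le\W(a_l^\top H\be,a_l^\top H\eta)+2\sigma|(I-H)a_l| .
\]
The orthogonality of the $a_l$ and \eqref{eq:near} now give
\[
\Big\{\sum_{l\text{ good}}\W(a_l^\top\be,a_l^\top\eta)^2\Big\}^{1/2}\le2\sqrt{n/m}\;\W(H\be,H\eta)+O_\pr(1).
\]
It suffices to show that, with probability tending to one, $\W(a_l^\top\be,a_l^\top\eta)\ge c$ for all good $l$. Indeed, we then have $\W(H\be,H\eta)\ge cJ/\sqrt n$ with probability tending to one.

\emph{Step 3: skewed errors.} For random variables $x,y$,
\[
|\E x^3-\E y^3|\le\tfrac32\|x-y\|_{L^2}\big(\|x\|_{L^4}^2+\|y\|_{L^4}^2\big).
\]
Take $x=a_l^\top\be$ and $y=\sigma a_l^\top Z_n$ with $l$ good. The left side is at least $|\E\e^3|n/m$, and the last factor is at most $Cn/m$. This gives the required bound.

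\emph{Step 4: errors uniform on $\{-1,1\}$.} Now $a_l^\top\be$ is an integer, so
\[
2\pi\,\W(a_l^\top\be,a_l^\top\eta)\ge1-|\E\exp(2\pi\iota\,a_l^\top\eta)|,
\]
where the expectation is over $\eta$. For $\eta=Z_n$, the modulus is $\exp(-2\pi^2|a_l|^2)\le1/2$.

For the bootstrap, let $\hat\varphi$ be the characteristic function of $\widehat Q$ and put $f=H\be$. By \eqref{eq:res} and $\sum_if_i=0$, for $k\in\{-1,3\}$ we have
\[
|\hat\varphi(2\pi k)|^2=\frac1{n^2}\sum_{i,i'}\cos\{2\pi k(f_i-f_{i'})\}\le1-\frac{4\pi^2k^2}n|f|^2+\frac Cn\sum_if_i^4 .
\]
Given the regressors, $|f|^2$ has mean $J$ and variance at most $2J$. Moreover, Proposition~\ref{prop:lev} gives $\E^X\sum_if_i^4\le3\sum_ih_i^2=o_\pr(J)$. So $|\hat\varphi(2\pi k)|\le\exp(-k^2J/n)$ with probability tending to one. On that event, the modulus above is at most $\exp(-|a_l|^2J/n)\le1/2$ for every good $l$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

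Here $\hG$ has rank $n-1$ almost surely. If $R$ is orthogonal and $R\one=\one$, then $R\XX$ has the same law as $\XX$ and gives the same $\hG$. This invariance therefore holds conditionally on the $\sigma$-field $\mathcal F$ generated by $\be$ and $\hG$. In particular, the range of $H$ is a uniform $J$-dimensional subspace of $\one^\perp$, independent of $\mathcal F$.

Such a subspace can be generated by intersecting $\one^\perp$ with a uniform $(J+1)$-dimensional subspace of $\R^n$. An orthogonal projection increases neither $\W$ nor $\K$. Hence Proposition~\ref{prop:haar} with $d=J+1$ gives, for $\eta$ as in that proposition,
\begin{equation}\label{eq:haarU}
\E\,\W(U^\top\eta,Z_J)^2\le CJ^3/n^2,\qquad \E\,\K(U^\top\eta,Z_J)\le CJ^{3/2}/n .
\end{equation}
Both distances depend on $U$ only through $H$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
The upper bound is \eqref{eq:haarU}. For the lower bound, take $\sigma=1$ and put $\Sigma=\sum_{i,k}H_{ik}^3$ and $\nu^2=J^3/n^2$.

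We first compute $\E\Sigma$. Let $y$ be the first column of $P$, normalized to unit length. By invariance, $Hy=\vartheta y+\sqrt{\vartheta(1-\vartheta)}\,\omega$. Here $\vartheta$ has the $\mathrm{Beta}(J/2,(n-1-J)/2)$ law, with $\vartheta=1$ if $J=n-1$, and $\omega$ is independent of $\vartheta$ and uniform on the unit sphere of $\{\one,y\}^\perp$. Since $\omega_1=0$,
\[
\sum_ky_k^3=\frac{n-2}{\sqrt{n(n-1)}},\qquad \sum_ky_k\omega_k^2=-\frac1{\sqrt{n(n-1)}} .
\]
The first column of $H$ is $\sqrt{(n-1)/n}\,Hy$, and terms odd in $\omega$ have mean zero. Therefore
\[
\E\Sigma=\frac{n-1}n\big\{(n+1)\E\vartheta^3-3\E\vartheta^2\big\}
=\frac{J(J+2)\{(J+1)n+J-5\}}{n(n+1)(n+3)}\asymp\nu^2 .
\]
We also have $\E\sum_ih_i^3\le n\E\vartheta^3\le C\nu^2$.

Given the regressors, couple $S=U^\top\be$ and $Z=Z_J$ optimally. Consider
\[
F(x)=\sum_i\{(u_i^\top x)^3-3h_i\,u_i^\top x\},\qquad \nabla F(x)=3\sum_iu_i\{(u_i^\top x)^2-h_i\}.
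\]
Then $\E^X\{F(S)-F(Z)\}=\Sigma\,\E\e^3$. With $D_i=u_i^\top(S-Z)$, we have the identity
\begin{equation}\label{eq:cubic}
F(S)-F(Z)=\tfrac12\{\nabla F(S)+\nabla F(Z)\}^\top(S-Z)-\tfrac12\sum_iD_i^3 .
\end{equation}
A direct computation gives
\[
\E^X|\nabla F(S)|^2=18\Sigma+9(\E\e^4-3)\sum_l\sum_{i,k}H_{ik}H_{il}^2H_{kl}^2 .
\]
As $H$ is a projection, the triple sum is nonnegative and at most
\[
\sum_{i,l}H_{il}^4\le\tfrac12\sum_{i,l}H_{il}^2(h_i^2+h_l^2)=\sum_ih_i^3 .
\]
Thus $\E|\nabla F(S)|^2\le C\nu^2$, and the same bound holds for $Z$.

Put $w^2=\E|S-Z|^2=\E\sum_iD_i^2$. Rosenthal's inequality gives $\E^XD_i^6\le Ch_i^3$, so H\"older's inequality gives $\E\sum_i|D_i|^3\le Cw^{3/2}\nu^{1/2}$. Taking expectations in \eqref{eq:cubic}, we obtain
\[
|\E\e^3|\,\nu^2\le C(\nu w+\nu^{1/2}w^{3/2}).
\]
If $\E\e^3\ne0$, this forces $w\ge c\nu$. Since $\nu^2/J=(J/n)^2$, the proof is complete.
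\end{proof}

We cannot apply \eqref{eq:haarU} to $\widehat Q$, because $\widehat Q$ depends on $H$. The next lemma replaces it by a law that is independent of $H$.

\begin{lem}\label{lem:dec}
Under the assumptions of Theorem~\ref{thm:gauss}, let $\rho=J/n\le1/2$ and $t^2=\sigma^2\rho(1-\rho)+\hb$. There is an $\mathcal F$-measurable centered law $\widetilde Q$ such that
\[
\W(\widehat Q,\widetilde Q)^2=O_\pr(n^{-1}+tn^{-5/6}).
\]
Its $q$th absolute moment is $O_\pr(1)$. Its variance $\tilde\sigma^2$ satisfies $1/\tilde\sigma=O_\pr(1)$ and $\tilde\sigma^2-\sigma^2=O_\pr(n^{-1/2}+J/n+\hb)$.
\end{lem}

\begin{proof}
Note that $t$ is $\mathcal F$-measurable, $t=O_\pr(1)$, and $\rho\le Ct^2$. Put $z=P\be$, so that $|z|^2=n\sigma^2+O_\pr(\sqrt n)$. We work on the event $z\ne0$. By \eqref{eq:res}, $\hat\be=(1-a)z+v$ with $v\in\{\one,z\}^\perp$, where
\[
a|z|^2=|H\be|^2-r^\top\be,\qquad |v|^2=n\hb+|H\be|^2-a^2|z|^2 .
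\]
We have $|H\be|^2=\sigma^2J+O_\pr(\sqrt J)$ and $r^\top\be=O_\pr(\sqrt n\,t)$. Hence $a=\rho+O_\pr(t/\sqrt n)$ and $|v|^2=nt^2+O_\pr(\sqrt n\,t)$. It follows that $|v|=\sqrt n\,t+O_\pr(1)$.

If an orthogonal $R$ fixes $\one$ and $z$, then replacing $\XX$ by $R\XX$ replaces $v$ by $Rv$. So we can write $v=|v|\omega$, where, given $\mathcal F$, the vector $\omega$ is uniform on the unit sphere of $\{\one,z\}^\perp$. Multiply $\omega$ by an independent $\chi_{n-2}$ variable and add an independent standard normal vector in the span of $\one$ and $z$. The result $g$ is standard normal in $\R^n$ given $\mathcal F$, and $|g-\sqrt n\,\omega|=O_\pr(1)$. Therefore
\begin{equation}\label{eq:resg}
|\hat\be-(1-\rho)z-tg|=O_\pr(1).
\end{equation}

Let $\Psi$ and $\psi$ be the distribution function and density of a standard normal variable conditioned to lie in $[-n^{1/6},n^{1/6}]$. Replace each coordinate of $g$ outside this interval by an independent draw from $\Psi$. With probability tending to one nothing changes, so \eqref{eq:resg} still holds. Given $\mathcal F$, the coordinates are now iid with law $\Psi$.

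Let $Q'$ be the empirical law of the numbers $(1-\rho)z_i+tg_i$. By \eqref{eq:resg}, $\W(\widehat Q,Q')^2=O_\pr(1/n)$. Define $\widetilde Q=\E[Q'|\mathcal F]$, which has the density
\[
\tilde f(x)=\frac1{nt}\sum_i\psi\Big(\frac{x-(1-\rho)z_i}t\Big).
\]
Its variance is $(1-\rho)^2|z|^2/n+t^2\E g_1^2$, and the claims about its moments follow.

The normal tail bound gives $\Psi(1-\Psi)\le2\psi$. Hence, given $\mathcal F$, the distribution function of $Q'$ at $x$ has variance at most $2t\tilde f(x)/n$. By Lemma~\ref{lem:peyre}, $\E[\W(Q',\widetilde Q)^2|\mathcal F]$ is at most $8t/n$ times the Lebesgue measure of $\{\tilde f>0\}$. This measure is at most $2\max_i|z_i|+2tn^{1/6}=O_\pr(n^{1/6})$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
For $J>n/2$, use \eqref{eq:sd} and $\hat\sigma=O_\pr(1)$. Otherwise, let $\tilde\be$ have iid coordinates with law $\widetilde Q$. As $H$ is independent of $\mathcal F$, we may apply \eqref{eq:haarU} conditionally on $\mathcal F$. The standardized $q$th moment of $\widetilde Q$ is $O_\pr(1)$, so
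\begin{equation}\label{eq:tilde}
\W(U^\top\tilde\be,\tilde\sigma Z_J)+\K(U^\top\tilde\be,\tilde\sigma Z_J)=O_\pr(J^{3/2}/n).
\end{equation}
Together with part (a) and \eqref{eq:couple}, this gives
\[
\W^X(T_J,T_J^*)\le O_\pr(J/n)+|\tilde\sigma-\sigma|+\W(\widehat Q,\widetilde Q).
\]
Young's inequality gives $tn^{-5/6}\le tn^{-3/4}\le t^4+n^{-1}$. Since $t^2\le\sigma^2J/n+\hb$, the result follows from Lemma~\ref{lem:dec}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

(a) Take $\sigma=1$. For $\delta>0$, choose a centered law with bounded support and unit variance within Wasserstein distance $\delta$ of $Q$. By \eqref{eq:couple} and Lemma~\ref{lem:clt}, the distance in the theorem is at most $\delta+C_\delta\Lambda_J^{1/2}$. This proves sufficiency.

For $s\in(0,1]$, let $\kappa(s)$ be the infimum of $\W(a\e+R,Z_1)^2$ over $a\in[\sqrt s,1]$ and random variables $R$ independent of $\e$. We claim that $\kappa(s)>0$. Otherwise, along a minimizing sequence the variables $R$ are tight. A subsequential limit then makes $a\e+R$ standard normal, with $a>0$ and independent summands. By Cram\'er's decomposition theorem $\e$ is normal, a contradiction.

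For $h_i>0$, the variable $h_i^{-1/2}u_i^\top U^\top\be$ is the sum of $\sqrt{h_i}\,\e_i$ and an independent term. Since $|x|^2=\sum_i(u_i^\top x)^2$ for $x\in\R^J$,
\[
J^{-1}\W(U^\top\be,Z_J)^2\ge\kappa(s)\,J^{-1}\sum_{i:\,h_i\ge s}h_i\ge\kappa(s)(\Lambda_J-s).
\]
As $s$ is arbitrary, necessity follows.

(b) Lemma~\ref{lem:bias} gives $\hb=o_\pr(1)$. The empirical law $Q_n$ of the errors satisfies $\W(Q_n,Q)\to0$ almost surely. By \eqref{eq:res},
\[
\W(Q_n,\widehat Q)^2\le n^{-1}|\hat\be-\be|^2=\bar\e^2+n^{-1}|H\be|^2+\hb .
\]
Sufficiency follows from \eqref{eq:couple}. Conversely, consistency, \eqref{eq:sd} and \eqref{eq:var} imply that $n^{-1}|H\be|^2=o_\pr(1)$, where we set $H=0$ if $\hat\gamma_J=0$. These variables are dominated by the uniformly integrable sequence $n^{-1}|\be|^2$. Their means $\sigma^2(J/n)\pr(\hat\gamma_J>0)$ therefore tend to zero. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

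In both cases $\sqrt J(n^{-1/2}+J/n+\hb)=o_\pr(1)$, by Lemma~\ref{lem:bias}.

In case (i), Lemma~\ref{lem:clt} and the estimates in the proof of Theorem~\ref{thm:main} give
\[
\K(U^\top\be,\sigma Z_J)+\K(U^\top\be^*,\hat\sigma Z_J)=O_\pr(J/\sqrt n).
\]
By \eqref{eq:sigma} and Lemma~\ref{lem:gauss}(c), $\K(\hat\sigma Z_J,\sigma Z_J)=o_\pr(1)$, which proves this case.

In case (ii), \eqref{eq:haarU} gives $\K(U^\top\be,\sigma Z_J)=o_\pr(1)$. In Lemma~\ref{lem:dec} we have $t=O_\pr(\sqrt{J/n}+J^{-1/2})$. Hence, by \eqref{eq:couple},
\[
\sqrt J\,\W(U^\top\be^*,U^\top\tilde\be)^2=O_\pr\big(J^{3/2}n^{-1}+J^2n^{-4/3}+Jn^{-5/6}\big)=o_\pr(1).
\]
Divide both vectors by $\tilde\sigma$ and apply Lemma~\ref{lem:gauss}(b) with $u=\delta J^{-1/4}$. By \eqref{eq:tilde}, $\K(U^\top\be^*,\tilde\sigma Z_J)\le C\delta+o_\pr(1)$ for every $\delta>0$. Finally, Lemmas~\ref{lem:dec} and~\ref{lem:gauss}(c) give $\K(\tilde\sigma Z_J,\sigma Z_J)=o_\pr(1)$. \qed

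\section{Leverages of the empirical scores}

We compare $H$ with a ridge hat matrix. Measuring $\hG-\Gamma$ relative to a regularized covariance is a standard device (Caponnetto and De Vito, 2007); see Hucker and Wahl (2023) for related arguments in principal component regression. In the first part of the argument below, this relative error need not be small.

\begin{lem}\label{lem:mom}
Suppose that (C1) holds. Let $A,A'$ be bounded self-adjoint operators that are diagonal in the basis $(\phi_j)$, and put $s_A=\tr(A^2\Gamma)$. Then
\[
\E\|A(X_i-\bar X)\|^4\le16Ks_A^2,\qquad \E\|A(\hG-\Gamma)A'\|_\HS^2\le8Ks_As_{A'}/n .
\]
\end{lem}

\begin{proof}
Minkowski's inequality gives $\E\|AX\|^4\le Ks_A^2$, and the first bound follows. Expanding the fourth power gives $\E\|A\bar X\|^4\le3Ks_A^2/n^2$. Since $\hG=n^{-1}\sum_iX_i^{\otimes2}-\bar X^{\otimes2}$, the second expectation is at most
\[
2n^{-1}\E[\|AX\|^2\|A'X\|^2]+2\E[\|A\bar X\|^2\|A'\bar X\|^2].
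\]
Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{prop}\label{prop:lev}
Suppose that (C1) holds, and let $d_J=J+\gamma_J^{-1}\sum_{j>J}\gamma_j$. For an absolute constant $C$,
\[
\pr(\hat\gamma_J=0)\le CKJ/n,\qquad \E\Big[\sum_ih_i^2;\ \hat\gamma_J>0\Big]\le CKd_J^2/n .
\]
If (S) also holds and $J=o(n)$, then $\sum_ih_i^2=O_\pr(J^2/n)$.
\end{prop}

\begin{proof}
If $\hat\gamma_J=0$, then $\Gamma_{2J}^{-1/2}\hG\Gamma_{2J}^{-1/2}$ has rank less than $J$. Its squared Hilbert--Schmidt distance from $\Pi_{2J}$ then exceeds $J$. Lemma~\ref{lem:mom} and Markov's inequality give the first bound.

For the second, define
\[
A=(\Gamma+\gamma_J)^{-1/2},\quad \mathcal E=A(\hG-\Gamma)A,\quad F=\XX(\hG+\gamma_J)^{-1}\XX^*,\quad \widetilde F=\XX A^2\XX^* .
\]
We have $s_A\le d_J$, and $I+\mathcal E=A(\hG+\gamma_J)A$ is positive and invertible. The operator $M=\XX A(I+\mathcal E)^{-1/2}$ satisfies $MM^*=F\preceq I$ and $\widetilde F-F=M\mathcal EM^*$. Therefore
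\[
\|\widetilde F-F\|_\HS\le\|\mathcal E\|_\HS .
\]
The eigenvalues of $F$ are $\hat f_j=\hat\gamma_j/(\hat\gamma_j+\gamma_J)$, and those of $A^2\Gamma$ are $f_j=\gamma_j/(\gamma_j+\gamma_J)$. The nonzero eigenvalues of $\widetilde F$ are those of $A\hG A=A^2\Gamma+\mathcal E$. Two applications of the Hoffman--Wielandt inequality give $\sum_j(\hat f_j-f_j)^2\le4\|\mathcal E\|_\HS^2$.

Let $D=U\operatorname{diag}(|\hat f_j-f_j|)_{j\le J}U^\top$. The columns of $U$ are eigenvectors of $F$, and $f_j\ge1/2$ for $j\le J$. Hence $H/2\preceq F+D$. Comparing diagonals, we find
\[
\frac12\Big(\sum_ih_i^2\Big)^{1/2}\le\Big(\sum_i\widetilde F_{ii}^2\Big)^{1/2}+\|F-\widetilde F\|_\HS+\|D\|_\HS
\le\Big(\sum_i\widetilde F_{ii}^2\Big)^{1/2}+3\|\mathcal E\|_\HS .
\]
Since $\widetilde F_{ii}=n^{-1}\|A(X_i-\bar X)\|^2$, Lemma~\ref{lem:mom} proves the second bound. This also settles the first alternative in (S).

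Now suppose that $g=\gamma_J-\gamma_{J+1}$ satisfies $\sqrt n\,g\to\infty$. Then $d_J\le\tr(\Gamma)/g=o(\sqrt n)$. With probability tending to one, we thus have $\|\mathcal E\|\le1/2$ and $\|\hG-\Gamma\|\le g/4$. On this event $\hat\gamma_J\ge\gamma_J/2$, and so
\[
\hG_J^{-1}\preceq3(\hG+\gamma_J)^{-1}\preceq6A^2,\qquad \|\Gamma^{1/2}\hG_J^{-1/2}\|^2\le6 .
\]
Put $\Pi'=I-\Pi_J$. For $j\le J$,
\[
(\hat\gamma_j-\Pi'\hG\Pi')\Pi'\hat\phi_j=\Pi'(\hG-\Gamma)\Pi_J\hat\phi_j,\qquad \hat\gamma_j-\|\Pi'\hG\Pi'\|\ge g/2 .
\]
Using $\Pi_J=\Gamma_J^{-1/2}\Gamma^{1/2}$ and Lemma~\ref{lem:mom}, we deduce that
\[
\|\Pi'\hG_J^{-1/2}\|_\HS^2\le24g^{-2}\|(\hG-\Gamma)\Gamma_J^{-1/2}\|_\HS^2=O_\pr\{J/(ng^2)\}=o_\pr(J).
\]
Splitting $X_i-\bar X$ along $\Pi_J$ and $\Pi'$ gives
\[
nh_i\le12\|\Gamma_J^{-1/2}(X_i-\bar X)\|^2+2\|\Pi'\hG_J^{-1/2}\|_\HS^2\|X_i-\bar X\|^2 .
\]
Square this inequality, sum over $i$, and apply Lemma~\ref{lem:mom}.
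\end{proof}

\section{Random projections}

\begin{prop}\label{prop:haar}
Let $\eta\in\R^n$ have iid coordinates with mean zero, variance one, and $\E|\eta_1|^q\le\mu$, where $q>6$. Let $2\le d\le n$, and let $O$ be an independent, uniformly distributed $n\times d$ matrix with orthonormal columns. With distances computed given $O$,
\[
\E\,\W(O^\top\eta,Z_d)^2\le Cd^3/n^2,\qquad \E\,\K(O^\top\eta,Z_d)\le Cd^{3/2}/n,
\]
where $C$ depends only on $q$ and $\mu$.
\end{prop}

\begin{proof}
Put $\rho=d/n$, so that the two bounds read $Cd\rho^2$ and $C\sqrt d\,\rho$. Since $\W^2\le2d$ and $\K\le1$, we may assume that $\rho\le\rho_0$, where $\rho_0=\rho_0(q,\mu)$ is as small as needed.

\emph{Step 1: truncation.} Let $\eta_i^\circ=\eta_i1\{|\eta_i|\le\rho^{-3/q}\}$. Then
\begin{equation}\label{eq:trunc}
\pr(\eta\ne\eta^\circ)\le\mu n\rho^3=\mu d\rho^2,\qquad \E(\eta_1-\eta_1^\circ)^2\le\mu\rho^{3-6/q}\le\mu\rho^2 .
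\end{equation}
The mean and standard deviation of $\eta_i^\circ$ differ from $0$ and $1$ by at most $C\rho^2$. Its standardized version $\xi_i$ therefore satisfies
\[
\E(\xi_i-\eta_i^\circ)^2\le C\rho^4,\qquad \E\xi_i^6\le C,\qquad |\xi_i|\le L:=2\rho^{-3/q}.
\]

\emph{Step 2: a $2\times2$ matrix.} Let $B$ be the leading $2\times2$ block of $OO^\top$. Almost surely $0\prec B\preceq I$, and the law of $B$ is invariant under orthogonal conjugation. With $e_1,e_2$ the first two coordinate vectors, let $T$ be the maximum of $\sqrt n\,\big||O^\top y|-\sqrt\rho\big|$ over $y\in\{e_1,e_2,(e_1+e_2)/\sqrt2\}$. By Lemma~\ref{lem:gauss}(d), $\E e^{c_0T^2}\le C$ for an absolute constant $c_0>0$. The three values $|O^\top y|^2$ determine $B$ linearly, so
\begin{equation}\label{eq:B}
\|B-\rho I\|\le C\big(T\sqrt{\rho/n}+T^2/n\big),\qquad n\|B\|\le C_0(d+T^2),
\end{equation}
with absolute constants. Fix an absolute $\tau\in(0,1/2]$ with $3\tau C_0\le c_0$. Then
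\begin{equation}\label{eq:mgf}
\E e^{3\tau n\|B\|}\le Ce^{Cd}.
\end{equation}

Set $\delta=\tau^2/(72L^2)\asymp\rho^{6/q}$. For small $\rho_0$ we have $\rho\le\delta\le1/4$. Call a quantity \emph{negligible} if its modulus is at most $C\rho^{-Cd}e^{-cn\delta}$. We have $n\delta\asymp d\rho^{6/q-1}$ with $6/q<1$, and $\rho^d\le1/n$ when $\rho\le1/e$. Hence each negligible quantity below is at most $n^{-8}$ once $\rho_0$ is small.

\emph{Step 3: reduction to a second moment.} Let $S=O^\top\xi$ and $p_O=\pr(|S|^2>n\delta\,|\,O)$. By Chernoff's inequality and \eqref{eq:mgf},
\[
\E p_O\le\pr(|\xi|^2>2n)+\pr(B_{11}>\delta/2)
\]
is negligible. Let $S'=S$ if $|S|^2\le n\delta$, and let $S'$ be an independent standard normal vector otherwise. With $\lambda=1-\rho^4$ and an independent $Z_d$, put $S''=\sqrt\lambda\,S'+\rho^2Z_d$. Then $\E|S-S'|^2\le(nL^2+d)\E p_O\le Cn^{-6}$ and $\E|S'-S''|^2\le3d\rho^4$. Consequently,
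\begin{equation}\label{eq:close}
\E|O^\top\eta^\circ-S''|^2\le Cd\rho^4 .
\end{equation}

Given $O$, the density of $S''$ relative to the standard normal law is $f_O+p_O$, where $f_O$ is the contribution of the event $|S|^2\le n\delta$. Let $\xi'$ be an independent copy of $\xi$. Gaussian integration gives
\[
\mathcal M:=\E f_O(Z_d)^2=\E\big[M(O^\top\xi,O^\top\xi');\ |O^\top\xi|^2\le n\delta,\ |O^\top\xi'|^2\le n\delta\big],
\]
where $M$ is the Mehler kernel
\[
M(x,y)=(1-\lambda^2)^{-d/2}\exp\Big\{\frac{\lambda|x+y|^2}{4(1+\lambda)}-\frac{\lambda|x-y|^2}{4(1-\lambda)}\Big\}.
\]
In Steps 4--6 we prove that
\begin{equation}\label{eq:goal}
\mathcal M\le\exp(Cd\rho^2).
\end{equation}
Granting this, let $\mathsf D$ be the relative entropy of the law of $S''$ given $O$ with respect to the standard normal law. Two applications of Jensen's inequality give
\[
\E\mathsf D\le\log\E\{f_O(Z_d)+p_O\}^2\le\log(\mathcal M+2\E p_O)\le Cd\rho^2 .
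\]
The bound on $\W$ follows from Lemma~\ref{lem:gauss}(a), \eqref{eq:trunc} and \eqref{eq:close}. The same estimates and Lemma~\ref{lem:gauss}(b) with $u=d^{1/4}\rho$ give $\E\K\le C(\sqrt d\,\rho+d\rho^2)$. This suffices because $\K\le1$.

\emph{Step 4: an exact formula.} Put $\xi^\pm=(\xi\pm\xi')/\sqrt2$. Let $x,y$ be independent standard normal vectors in $\R^d$, and let $[\bm a,\bm b]=\sqrt\lambda\,O[x,y]$. Evaluating two Gaussian integrals gives the classical representation
\[
M(O^\top\xi,O^\top\xi')=\E_{x,y}\exp\big(\bm a^\top\xi^++\iota\,\bm b^\top\xi^--|\bm a|^2/2+|\bm b|^2/2\big).
\]
The modulus of the integrand is at most $\exp(|\xi^+|^2/2+\lambda|y|^2/2)$. This is integrable because $\lambda<1$, which justifies the changes in the order of integration below.

Let $\mathcal Z$ be an independent $n\times2$ matrix of iid standard normal entries. We claim that $O[x,y]$ has the same law as $\mathcal ZB^{1/2}$. Both laws are invariant under left and right orthogonal multiplication, so it suffices to compare singular values. Now $O[x,y]$ has the law of $OO^\top\mathcal Z$. Write $\mathcal Z=\Theta V^{1/2}$, where $V=\mathcal Z^\top\mathcal Z$ and $\Theta$ is an independent uniform orthonormal frame. The Gram matrix of $OO^\top\mathcal Z$ is $V^{1/2}\Theta^\top OO^\top\Theta V^{1/2}$, which has the law of $V^{1/2}BV^{1/2}$. The latter has the same eigenvalues as $B^{1/2}VB^{1/2}$, and the claim follows.

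Given $B$, the rows of $\mathcal ZB^{1/2}$ are independent. We conclude that
\begin{equation}\label{eq:exact}
\E_OM(O^\top\xi,O^\top\xi')=\E_Bk_B,\qquad k_B=\prod_{i=1}^n\E_{a,b}\exp\big(a\xi_i^++\iota b\xi_i^--a^2/2+b^2/2\big),
\end{equation}
where $(a,b)$ is centered normal with covariance $\lambda B$.

\emph{Step 5: atypical values.} Let $E=\operatorname{diag}(1,-1)$ and $A=\{(\lambda B)^{-1}+E\}^{-1}$. Since $(\lambda B)^{-1}\succ I$, we have $A\succ0$ and $A_{11}\le1/2$. If $\|B\|\le1/2$, then also $\|A\|\le2\|B\|$. The $i$th factor of $k_B$ equals $\det(I-AE)^{1/2}\exp(v^\top Av/2)$ with $v=(\xi_i^+,\iota\xi_i^-)^\top$. Put $s=A_{22}-A_{11}$. As $\det(I-AE)=1+s-\det A$,
\begin{equation}\label{eq:mod}
|k_B|\le(1+s)^{n/2}\exp\big\{(A_{11}|\xi^+|^2-A_{22}|\xi^-|^2)/2\big\}.
\end{equation}

Let $\mathcal G$ be the event that $|\xi^+|^2\le(1+\tau)n$ and $|\xi^-|^2\ge(1-\tau)n$. The variables $(\xi_i^\pm)^2$ have mean one and lie in $[0,2L^2]$. Chernoff's inequality gives $\pr(\mathcal G^c)\le2e^{-\tau^2n/(6L^2)}=2e^{-12n\delta}$. On the event in the definition of $\mathcal M$, the kernel is at most $\rho^{-2d}e^{n\delta/2}$. So $\mathcal G^c$ makes a negligible contribution to $\mathcal M$. On $\mathcal G$ we may drop the restriction to that event, since $M\ge0$. By \eqref{eq:exact}, up to a negligible term, $\mathcal M$ is at most
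\begin{equation}\label{eq:split}
\E[k_B;\mathcal G]=\E[k_B;\|B\|\le\delta]-\E[k_B;\mathcal G^c,\|B\|\le\delta]+\E[k_B;\mathcal G,\|B\|>\delta].
\end{equation}

If $\|B\|\le\delta$, then \eqref{eq:mod} gives $|k_B|\le\exp(n\delta+\delta|\xi^+|^2)$. Since $2\delta(\xi_i^+)^2\le1$, we have $\E\exp(2\delta|\xi^+|^2)\le(1+4\delta)^n$. By the Cauchy--Schwarz inequality, the second term on the right of \eqref{eq:split} has modulus at most $\sqrt2\,e^{-3n\delta}$.

On $\mathcal G$, inequality \eqref{eq:mod} gives
\[
\frac2n\log|k_B|\le\log(1+s)-(1-\tau)s+2\tau A_{11}\le4\tau\|B\| .
\]
To check the last step when $\|B\|\le1/2$, use $\log(1+s)\le s$ to bound the middle expression by $\tau(A_{11}+A_{22})$. When $\|B\|>1/2$, use $\log(1+s)-(1-\tau)s\le-\log(1-\tau)-\tau\le\tau$ and $A_{11}\le1/2$. By \eqref{eq:mgf}, the third term in \eqref{eq:split} thus has modulus at most $Ce^{Cd-\tau n\delta}$. Both terms are negligible.

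\emph{Step 6: the main term.} Let $m(z)=\E\exp(z\xi_1-z^2/2)$ for complex $z$, and put $\zeta=(a+\iota b)/\sqrt2$. Averaging $k_B$ over $\xi$ and $\xi'$ gives
\[
\E[k_B\,|\,B]=\Phi(B)^n,\qquad \Phi(B)=\E_{a,b}|m(\zeta)|^2 .
\]
The derivatives of $m$ of order at most six are bounded by $Ce^{L|z|+|z|^2}$, because $\E\xi_1^6\le C$. Also $m(0)=1$ and $m'(0)=m''(0)=0$. Taylor's formula gives bounded real coefficients $m_3,m_4,m_5$ such that
\[
|m(z)-1|^2+\Big|m(z)-1-\sum_{k=3}^5m_kz^k\Big|\le C|z|^6e^{2L|z|+2|z|^2}.
\]
Suppose that $\|B\|\le\delta$. Then $L^2\|B\|\le1$ and $\|B\|\le1/4$, so at $z=\zeta$ the right side has mean at most $C\|B\|^3$. Odd powers of $\zeta$ have mean zero, and $\E_{a,b}\zeta^4=3\theta^2$, where
\[
\theta=\E_{a,b}\zeta^2=\lambda(B_{11}-B_{22}+2\iota B_{12})/2,\qquad |\theta|\le\|B-\rho I\| .
\]
Using $|m|^2=1+2\operatorname{Re}(m-1)+|m-1|^2$, we obtain
\[
\Phi(B)^n\le\exp\big\{6m_4n\operatorname{Re}(\theta^2)+Cn\|B\|^3\big\}.
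\]
Conjugating $B$ by a rotation through $\pi/4$ preserves its law and its norm, and changes the sign of $\theta^2$. Averaging over this symmetry and using \eqref{eq:B} yields
\[
\E[\Phi(B)^n;\|B\|\le\delta]\le e^{Cd\rho^2}\,\E[\cosh(x_1)e^{x_2};\|B\|\le\delta],
\]
where $x_1=C(\rho T^2+T^4/n)$ and $x_2=CT^6/n^2$.

On the event $\|B\|\le\delta$ we have $T^2\le n\delta$, because $\rho\le\delta$. Hence $x_1+x_2\le C\delta T^2\le c_0T^2/2$ for small $\rho_0$. Since $1/n\le\rho$, it follows that on this event
\[
\cosh(x_1)e^{x_2}\le1+(x_1^2+x_2)e^{x_1+x_2}\le1+C\rho^2(1+T^8)e^{c_0T^2/2}.
\]
The right side has mean at most $1+C\rho^2$. Adding the negligible terms proves \eqref{eq:goal}.
\end{proof}

\section{Ancillary lemmas}\label{app:anc}

The results in this section are known, and we state them in the form used above.

\begin{lem}[Fang et al., 2026, Corollary 2.2; Zhilova, 2026, Theorem 1.1]\label{lem:clt}
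Let $S_1,\dots,S_n$ be independent centered vectors in $\R^d$ whose sum $S$ has covariance $I$. For an absolute constant $C$,
\[
\W(S,Z_d)^2\le C\sum_i\E|S_i|^4,\qquad \K(S,Z_d)^2\le C\sum_i\E|S_i|^4 .
\]
\end{lem}

\begin{lem}\label{lem:gauss}
Let $S,S'$ be random vectors in $\R^d$. The following hold with absolute constants.
\begin{itemize}
\item[(a)] If $\mathsf D$ is the relative entropy of $S$ with respect to $Z_d$, then $\W(S,Z_d)^2\le2\mathsf D$ and $\K(S,Z_d)^2\le\mathsf D/2$.
\item[(b)] For $u>0$, we have $\K(S,Z_d)\le\K(S',Z_d)+\pr(|S-S'|>u)+Cd^{1/4}u$.
\item[(c)] For $s>0$, we have $\K(sZ_d,Z_d)\le C\sqrt d\,|s-1|$.
\item[(d)] If $O$ is a uniform $n\times d$ orthonormal frame and $y\in\R^n$ is a unit vector, then $\pr\{||O^\top y|-\sqrt{d/n}|>u\}\le2e^{-cnu^2}$ for $u>0$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) consists of the inequalities of Talagrand (1996) and Pinsker, and the latter also gives (c). For (b), the inner and outer $u$-parallel sets of a convex set are convex. Their Gaussian measures differ from that of the set by at most $Cd^{1/4}u$ (Ball, 1993; Rai\v c, 2019). Part (d) is Lemma 5.3.2 of Vershynin (2018).
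\end{proof}

\begin{lem}\label{lem:peyre}
Let $Q_1,Q_2$ be laws on $\R$ with bounded supports and distribution functions $F_1,F_2$. If $Q_1$ has density $f$, then, with the convention $0/0=0$,
\[
\W(Q_1,Q_2)^2\le4\int\frac{\{F_1(x)-F_2(x)\}^2}{f(x)}\,dx .
\]
\end{lem}

\begin{proof}
By Peyre (2018), $\W(Q_1,Q_2)$ is at most twice the supremum of $\int g\,d(Q_1-Q_2)$ over smooth $g$ with $\int(g')^2dQ_1\le1$. Integrate by parts and apply the Cauchy--Schwarz inequality. Bobkov and Ledoux (2019) use such bounds for empirical laws of iid samples.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10, 411--420.
\item Bickel, P. J. and Freedman, D. A. (1983). Bootstrapping regression models with many parameters. In \emph{A Festschrift for Erich L. Lehmann}, 28--48. Wadsworth.
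\item Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261.
\item Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 827--860.
\item Cai, T. T. and Hall, P. (2006). Prediction in functional linear regression. \emph{Ann. Statist.} 34, 2159--2179.
\item Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 331--368.
\item Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models. \emph{Probab. Theory Related Fields} 138, 325--361.
\item El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{J. Mach. Learn. Res.} 19.
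\item Fang, X., Su, Z.-Y., Wang, J. and Wang, X. (2026). Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.
\item Freedman, D. A. (1981). Bootstrapping regression models. \emph{Ann. Statist.} 9, 1218--1228.
\item Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.
\item Hu, X. (2026). The optimal rate in the averaged random-marginal central limit theorem for log-concave measures. arXiv:2608.01081.
\item Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 799--821.
\item Hucker, L. and Wahl, M. (2023). A note on the prediction error of principal component regression in high dimensions. \emph{Theory Probab. Math. Statist.} 109. arXiv:2212.04959.
\item Klartag, B. and Sodin, S. (2012). Variations on the Berry--Esseen theorem. \emph{Theory Probab. Appl.} 56, 403--419.
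\item Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. \emph{Ann. Statist.} 21, 255--285.
\item Meckes, E. (2012). Projections of probability distributions: a measure-theoretic Dvoretzky theorem. In \emph{Geometric Aspects of Functional Analysis}. Springer. arXiv:1102.3438.
\item Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 1489--1501.
\item Rai\v c, M. (2019). A multivariate Berry--Esseen theorem with explicit constants. \emph{Bernoulli} 25, 2824--2853.
\item Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
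\item Yeon, H. (2026). Gaussian and bootstrap approximations for functional principal component regression. arXiv:2603.12518.
\item Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 821--845.
\item Zhilova, M. (2026). Sharp and explicit Berry--Esseen inequalities over convex sets. arXiv:2611.13106.
\end{list}

\end{document}
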